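\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal{U}^{m+1}}
\newcommand{\LH}{L^2_zH^m_{xy}}
\newcommand{\TT}{\mathbb{T}^2}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}

\title{Optimal control of the Primitive Equations with Lagrangian
observations: a short existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Nodet: the regularized
problem of fitting the initial state of the viscous Primitive Equations to the
observed position of a float has a minimizer. The domain is a horizontally
periodic layer with Dirichlet conditions, and the controls have $m\ge2$
horizontal derivatives in $H^1$. One energy identity shows that, on bounded
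sets of controls, the position of the float is Lipschitz for a weaker norm, in
which these sets are relatively compact. This removes the need for
interpolation spaces, for compactness of solutions and for a passage to the
limit in the equations. The observation time is arbitrary.

\medskip\noindent
\textbf{Key-words:} optimal control, Primitive Equations, Lagrangian data
assimilation.
\end{abstract}

\section*{Introduction}

Floats drifting at a prescribed depth are one of the few sources of information
on deep ocean currents. Variational Data Assimilation \cite{LDT} uses their
positions by searching for the initial state whose computed trajectories fit
them best; see \cite{Nodet06} for numerical experiments. Nodet
\cite[Theorem 2]{Nodet} showed that this problem, once regularized, has a
solution when the model is the Primitive Equations (PEs) of the ocean.

The proof in \cite{Nodet} starts from weighted energy estimates for the coupled
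linear PEs and builds local solutions. It then extracts a convergent sequence
of solutions, by means of H\"older bounds in time and a compact embedding
between anisotropic interpolation spaces. Finally it identifies the limit, term
by term, in the weak formulation. All this takes place on an interval of local
existence $[0,t^*]$, which must therefore contain the observation time,
although the theorem is stated without this condition.

We keep the spaces of \cite{Nodet}, and the construction of local solutions
from a bilinear estimate, and we shorten the argument in two ways. First, the
Coriolis, buoyancy and stratification terms are put with the nonlinearity. The
remaining linear problem is then a family of scalar differential equations.
Second, compactness is applied to the initial states only. The bilinear
estimate makes the observation operator Lipschitz for a norm weaker than that
of the controls, and Rellich's theorem concludes. This way of obtaining
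minimizers was used by Cotter, Dashti, Robinson and Stuart \cite{CDRS} for the
two-dimensional Navier--Stokes equations. Another variational assimilation
problem for the PEs is studied by Korn \cite{Korn}.

To cover every observation time we also need an a priori bound, which we prove
in full. Global regularity for the PEs is due to Cao and Titi \cite{CT}, and to
Kukavica and Ziane \cite{KZ} for no-slip conditions, and our method for this
part is a known one. We couple an $L^4$ estimate with an estimate of the
vertical derivative, as Hieber and Kashiwabara \cite{HK} do. The closest
computations are those of Li and Titi \cite[Section 3]{LT} and Kashiwabara
\cite[Section 3.1]{Kash}, both without temperature. We carry the temperature as
a third component, and reach the norm of the controls by the logarithmic
argument of Brezis and Gallou\"et \cite{BG}.

Section \ref{sec:main} contains the setting and the statements. Solutions are
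constructed in section \ref{sec:PE}, and the optimal control in section
\ref{sec:ctrl}. Subsection \ref{sec:global} serves only to remove the
restriction on the observation time. No earlier result on the PEs is used.

\section{The problem and the main results}\label{sec:main}

\subsection{The Primitive Equations}

Let $\TT=(\mathbb{R}/2\pi\mathbb{Z})^2$ and $\Omega=\TT\times(0,a)$. The state
$X=(u,v,\theta)$ consists of the horizontal velocity $U=(u,v)$ and the
temperature $\theta$. We write $U^\perp=(-v,u)$, and $\nabla_2$, $\Delta_2$ for
the gradient and the Laplacian in $(x,y)$. Given $\nu>0$ and real constants
$\alpha,\beta,\gamma$, the PEs on $\Omega\times(0,T)$ are
\begin{equation}\label{PE}
\left\{\begin{aligned}
&\partial_tU-\nu\Delta U+(U\cdot\nabla_2)U+w\,\partial_zU+\alpha U^\perp+\nabla_2p=0,\\
&\partial_t\theta-\nu\Delta\theta+(U\cdot\nabla_2)\theta+w\,\partial_z\theta+\gamma w=0,\\
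&\partial_zp=\beta\theta,\qquad w=-\int_0^z\nabla_2\cdot U\,dz',\qquad X(0)=X_0,
\end{aligned}\right.
\end{equation}
together with
\begin{equation}\label{BC}
X=0\ \text{ for } z\in\{0,a\},\qquad \int_0^a\nabla_2\cdot U\,dz=0 .
\end{equation}

An integer $m\ge2$ and a weight $K>0$ are fixed throughout. Let $(\cdot,\cdot)$
and $\|\cdot\|$ be the scalar product and the norm of $L^2(\Omega)$, for scalar
or vector functions. With $\Lambda=(1-\Delta_2)^{1/2}$, put
\[
(f,g)_s=(\Lambda^sf,\Lambda^sg),\qquad \|f\|_s=\|\Lambda^sf\|,\qquad
\LH=\{f:\|f\|_m<\infty\}.
\]
The controls form the Hilbert space
\begin{gather*}
\U=\{X\in H^1(\Omega)^3:\ X\text{ satisfies \eqref{BC}},\ \|\nabla X\|_m<\infty\},\\
\|X\|_{\U}^2=\sum_{|\mu|\le m}\Big(\|\partial_{xy}^\mu U\|_{H^1(\Omega)}^2
+K\|\partial_{xy}^\mu\theta\|_{H^1(\Omega)}^2\Big).
\end{gather*}
By Poincar\'e's inequality in $z$, $\|\nabla X\|_m$ is an equivalent norm on
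$\U$, and we use it in the estimates. By Rellich's theorem applied to
$\Lambda^mX$, \emph{the embedding $\U\subset\LH$ is compact}. Constants $C$ may
always depend on $a,\nu,\alpha,\beta,\gamma,m$.

A \emph{strong solution} on $[0,T]$ is a function
\begin{equation}\label{class}
X\in\mathcal{C}([0,T];\U),\qquad \partial_tX\in L^2(0,T;\LH),
\end{equation}
which satisfies \eqref{PE} in the sense of distributions for some $p$.

\begin{theorem}\label{thm:PE}
Let $m\ge2$ and $T>0$. Every $X_0\in\U$ gives rise to exactly one strong
solution on $[0,T]$. For each $R>0$ there is $C=C(R,T)$ such that solutions
$X,\tilde X$ with $\|\nabla X_0\|_m,\|\nabla\tilde X_0\|_m\le R$ satisfy
\begin{align}
\sup_{[0,T]}\|\nabla X\|_m^2+\int_0^T\|\partial_tX\|_m^2\,dt
 &\le C\,\|\nabla X_0\|_m^2,\label{bound}\\
\int_0^T\|\nabla(X-\tilde X)\|_m^2\,dt&\le C\,\|X_0-\tilde X_0\|_m^2 .\label{stab}
\end{align}
\end{theorem}

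The proof occupies section \ref{sec:PE}. The useful feature of \eqref{stab} is
that its right-hand side contains no gradient.

\subsection{The float and the cost function}

We expand functions on $\Omega$ as
$f=\sum_{k\in\mathbb{Z}^2}f_k(z)e^{i(k_1x+k_2y)}$, set
$\langle k\rangle=(1+|k|^2)^{1/2}$, and write $|\cdot|_z$ for the norm of
$L^2(0,a)$. Thus $\|f\|_s^2=4\pi^2\sum_k\langle k\rangle^{2s}|f_k|_z^2$.

\begin{proposition}\label{prop:lip}
If $X\in\U$, then $X$ and $\nabla_2X$ are continuous on $\overline\Omega$, and
$|X|+|\nabla_2X|\le C\|\nabla X\|_m$ everywhere.
\end{proposition}

\begin{proof}
Poincar\'e's inequality gives $\langle k\rangle|X_k|_z\le C|(\nabla X)_k|_z$, so
\[
\sup_z|X_k|^2\le2|X_k|_z|\partial_zX_k|_z\le C\langle k\rangle^{-1}|(\nabla X)_k|_z^2 .
\]
By Cauchy--Schwarz,
$\sum_k\langle k\rangle\sup_z|X_k|\le
C\big(\sum_k\langle k\rangle^{1-2m}\big)^{1/2}\|\nabla X\|_m$.
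The last series converges because $m\ge2$.
\end{proof}

Fix a level $z_0\in[0,a]$, a starting point $\xi_0\in\mathbb{R}^2$ and an
observation time $t_1>0$. By Theorem \ref{thm:PE}, Proposition \ref{prop:lip}
and the Cauchy--Lipschitz theorem, each $X_0\in\U$ determines a unique
trajectory $\xi:[0,t_1]\to\mathbb{R}^2$ with
\begin{equation}\label{float}
\xi'(t)=U(t,\xi(t),z_0),\qquad \xi(0)=\xi_0 .
\end{equation}
The observation operator is $\G(X_0)=\xi(t_1)$. For a measured position
$d\in\mathbb{R}^2$ and $\omega>0$, the cost function is
\[
\J(X_0)=\tfrac12|\G(X_0)-d|^2+\tfrac\omega2\|X_0\|_{\U}^2 .
\]

\subsection{The control problem}

\begin{problem}\label{pb}
Find $X_0^*\in\U$ such that $\J(X_0^*)\le\J(X_0)$ for all $X_0\in\U$.
\end{problem}

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $K,\omega>0$. For all $t_1>0$, $z_0\in[0,a]$ and
$\xi_0,d\in\mathbb{R}^2$, Problem \ref{pb} has a solution.
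\end{theorem}

This is the main theorem of \cite{Nodet}. We deduce it from Theorem
\ref{thm:PE} in section \ref{sec:ctrl}.

\section{Existence and stability of strong solutions}\label{sec:PE}

Write $p=q+\beta\int_0^z\theta\,dz'$, where $q$ does not depend on $z$. Then
\eqref{PE} becomes
\begin{equation}\label{eq}
\partial_tX-\nu\Delta X+(\nabla_2q,0)=-N(X),\qquad N(X)=B(X,X)+LX,
\end{equation}
where, $U$ and $w$ being the velocities of $X$,
\[
B(X,Y)=(U\cdot\nabla_2)Y+w\,\partial_zY,\qquad
LX=\Big(\alpha U^\perp+\beta\int_0^z\nabla_2\theta\,dz',\ \gamma w\Big).
\]
We study the two sides of \eqref{eq} in turn, solve it for a short time, and
then continue the solution.

\subsection{Energy estimates for the linear part}

\begin{proposition}\label{prop:lin}
Let $X_0\in\U$ and $F\in L^2(0,T;\LH)$. Exactly one $X$ in the class
\eqref{class} satisfies $X(0)=X_0$ and
$\partial_tX-\nu\Delta X+(\nabla_2q,0)=F$ for some $q$ independent of $z$.
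Moreover $X\in L^2(0,T;H^2(\Omega))$, $\nabla_2q$ is square integrable, and
\begin{gather}
\nu\|\nabla X(t)\|_m^2+\int_0^t\|\partial_tX\|_m^2
 \le\nu\|\nabla X_0\|_m^2+\int_0^t\|F\|_m^2,\label{E1}\\
\frac12\frac{d}{dt}\|X\|_m^2+\nu\|\nabla X\|_m^2=(F,X)_m .\label{E2}
\end{gather}
\end{proposition}

\begin{proof}
We first check that, in the class \eqref{class}, the equation is equivalent to
\begin{equation}\label{weak}
(\partial_tX,\Phi)+\nu(\nabla X,\nabla\Phi)=(F,\Phi)
\qquad\text{for a.e. $t$ and all }\Phi\in\U .
\end{equation}
Put $P=F-\partial_tX+\nu\Delta X$ and fix $\phi\in\mathcal{C}_c^\infty(0,a)$
with integral $1$. Moving $\partial_{zz}$ onto $\phi$ shows that
$r=\int_0^aP\phi\,dz$ is square integrable. If $P=(\nabla_2q,0)$, then $P=r$,
and $P$ is orthogonal to $\U$ by \eqref{BC}; this is \eqref{weak}. Conversely,
assume \eqref{weak}. The test functions $\Psi-\phi\int_0^a\Psi\,dz$, with
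$\Psi\in\mathcal{C}_c^\infty(\Omega)^3$, give $P=r$. The test functions
$\phi(z)\psi(x,y)$, with $\partial_x\psi_1+\partial_y\psi_2=0$, give
$r=(\nabla_2q,0)$ by the Helmholtz decomposition on $\TT$. Since $P$ is square
integrable, so is $\partial_{zz}X$, and the other second derivatives are
controlled by $\|\nabla X\|_m$.

The elements of $\U$ with finitely many horizontal modes are dense in $\U$, and
$\Lambda^{2m}$ is a bijection on them. Hence \eqref{weak} is equivalent to the
same identity with $(\cdot,\cdot)_m$ in place of $(\cdot,\cdot)$. Taking
$\Phi=X(t)$ there gives \eqref{E2}.

By the compact embedding and the spectral theorem, the closure of $\U$ in $\LH$
has an orthonormal basis of vectors $e_j\in\U$ such that
$(\nabla e_j,\nabla\Phi)_m=\lambda_j(e_j,\Phi)_m$ for all $\Phi\in\U$, with
$\lambda_j>0$. For $X=\sum x_je_j$ we have
$\|\nabla X\|_m^2=\sum\lambda_jx_j^2$, and the problem reads
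\[
x_j'+\nu\lambda_jx_j=(F,e_j)_m,\qquad x_j(0)=(X_0,e_j)_m .
\]
This determines the $x_j$. Squaring the equation and integrating, we find
\[
\nu\lambda_jx_j(t)^2+\int_0^t(x_j')^2\le\nu\lambda_jx_j(0)^2+\int_0^t(F,e_j)_m^2 .
\]
By Bessel's inequality the right-hand sides at $t=T$ are summable. So
$\sum x_je_j$ converges in the class \eqref{class}, and summation gives
\eqref{E1}.
\end{proof}

\subsection{Estimates for the remaining terms}

For $X\in\U$, the Cauchy--Schwarz inequality on $(0,a)$ gives
\begin{equation}\label{vert}
\sup_z|X|\le C|\partial_zX|_z,\qquad \sup_z|w|\le C|\nabla_2X|_z,\qquad
\sup_z|LX|\le C|\nabla X|_z .
\end{equation}
These inequalities hold for a.e. $(x,y)$, and also for each Fourier
coefficient. Put $[f]=\sum_k|f_k|_z$, and note that $[f]\le C\|f\|_m$ since
$m>1$.

\begin{proposition}\label{prop:N}
For $X,Y\in\U$ we have $\|LX\|_m\le C\|\nabla X\|_m$ and
\begin{equation}\label{tame}
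\|B(X,Y)\|_m\le C\big([\nabla X]\,\|\nabla Y\|_m+\|\nabla X\|_m\,[\nabla Y]\big).
\end{equation}
In particular, with $\kappa(M)=C(1+M)$,
\begin{equation}\label{Nlip}
\|N(X)-N(Y)\|_m\le\kappa(M)\,\|\nabla(X-Y)\|_m
\quad\text{if }\ \|\nabla X\|_m,\|\nabla Y\|_m\le M .
\end{equation}
\end{proposition}

\begin{proof}
Applied to Fourier coefficients, \eqref{vert} gives the bound on $L$ and
\[
|B(X,Y)_k|_z\le C\sum_l|(\nabla X)_l|_z\,|(\nabla Y)_{k-l}|_z .
\]
Multiply by $\langle k\rangle^m\le C(\langle l\rangle^m+\langle k-l\rangle^m)$
and use Young's inequality $\ell^1*\ell^2\subset\ell^2$ to get \eqref{tame}.
For \eqref{Nlip}, write $B(X,X)-B(Y,Y)=B(X-Y,X)+B(Y,X-Y)$.
\end{proof}

\subsection{Local solutions and their stability}

\begin{proposition}\label{prop:loc}
\textup{(i)} If $\|\nabla X_0\|_m\le R$, there is a strong solution with
$\|\nabla X\|_m\le2R$ on $[0,\tau(R)]$, where $\tau(R)=\nu/(4\kappa(2R)^2)$.

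\textup{(ii)} Strong solutions with $\|\nabla X\|_m,\|\nabla\tilde X\|_m\le M$
on $[0,T]$ satisfy \eqref{bound} and \eqref{stab} with $C=C(M,T)$. In
particular, strong solutions are unique.
\end{proposition}

\begin{proof}
(i) Give $\mathcal{C}([0,\tau(R)];\U)$ the norm $\sup_t\|\nabla Y\|_m$, and map
$Y$ to the solution of Proposition \ref{prop:lin} with $F=-N(Y)$. By \eqref{E1}
and \eqref{Nlip}, the image of $0$ has norm at most $R$, and the map is
$\frac12$-Lipschitz on the closed ball of radius $2R$. It therefore preserves
this ball and has a fixed point there.

(ii) Let $\kappa=\kappa(M)$. Since $\|N(X)\|_m\le\kappa\|\nabla X\|_m$,
\eqref{bound} follows from \eqref{E1} and Gronwall's lemma. For $Y=X-\tilde X$,
\eqref{E2} and \eqref{Nlip} give
\[
\frac{d}{dt}\|Y\|_m^2+2\nu\|\nabla Y\|_m^2\le2\kappa\|\nabla Y\|_m\|Y\|_m
\le\nu\|\nabla Y\|_m^2+\frac{\kappa^2}{\nu}\|Y\|_m^2 .
\]
Hence $\nu\int_0^T\|\nabla Y\|_m^2\le e^{\kappa^2T/\nu}\|Y(0)\|_m^2$, which is
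\eqref{stab}.
\end{proof}

\subsection{Continuation to arbitrary times}\label{sec:global}

\begin{proposition}\label{prop:glob}
For all $R,T>0$ there is $M\ge R$ with the following property. Every strong
solution on an interval $[0,T']\subset[0,T]$ with $\|\nabla X_0\|_m\le R$
satisfies $\|\nabla X\|_m\le M$ on $[0,T']$.
\end{proposition}

\begin{proof}
Here $C$ may depend on $R$ and $T$, but not on $T'$. We multiply \eqref{eq} in
turn by $X$, $|X|^2X$, $-\partial_{zz}X$ and $-\Delta_2X$. The viscous term
then controls, respectively,
\[
D_1=\|\nabla X\|,\quad D_2=\big\||X|\,|\nabla X|\big\|,\quad
D_3=\|\nabla\partial_zX\|,\quad D_4=\|\nabla\nabla_2X\| .
\]
These computations are legitimate: $X$, $\nabla_2X$, $w$ and $\partial_zw$ are
bounded by Proposition \ref{prop:lip}, and
$X\in H^1(0,T';L^2)\cap L^2(0,T';H^2\cap H^1_0)$ by Proposition
\ref{prop:lin}. The field $(U,w)$ is divergence free and vanishes at $z=0,a$,
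so $B(X,X)$ is orthogonal to $X$ and to $|X|^2X$. By \eqref{BC},
$(\nabla_2q,0)$ is orthogonal to $X$, $\partial_tX$ and $\Delta_2X$.

If $f\in H^1(\Omega)$ vanishes at $z=0$ or has zero vertical mean, then
$\|f\|\le C\|\partial_zf\|$. This applies to $X$, $|X|^2$, $\nabla_2X$ and
$\partial_zX$; in particular $D_1\le CD_3$. For such $f$, we apply
Ladyzhenskaya's inequality $\|h\|_{L^4}^2\le C\|h\|_{L^2}\|h\|_{H^1}$ on $\TT$
to $h=|f|_z$. Since $|\nabla_2h|\le|\nabla_2f|_z$, we obtain
\begin{equation}\label{lady}
\|f\|_*:=\big\||f|_z\big\|_{L^4(\TT)}\le C\|f\|^{1/2}\|\nabla f\|^{1/2}.
\end{equation}

\smallskip\noindent\emph{Step 1: energy and pressure.}
The multiplier $X$ gives $\frac12\frac{d}{dt}\|X\|^2+\nu D_1^2\le CD_1\|X\|$,
whence
\begin{equation}\label{L2}
\sup_{[0,T']}\|X\|^2+\int_0^{T'}D_1^2\le C .
\end{equation}
The scalar product of \eqref{eq} with $(\nabla_2q,0)$ gives
\[
\|\nabla_2q\|\le C\Big\|\int_0^a\big(\nu\partial_{zz}X-B(X,X)-LX\big)\,dz\Big\|_{L^2(\TT)} .
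\]
Since $\int_0^aw\,\partial_zX\,dz=\int_0^a(\nabla_2\cdot U)X\,dz$, the term $B$
contributes at most $CD_2$. Each component of $\partial_zX$ vanishes somewhere
on almost every vertical segment, so
$|\int_0^a\partial_{zz}X\,dz|^2\le4\sup_z|\partial_zX|^2
\le8|\partial_zX|_z|\partial_{zz}X|_z$.
With \eqref{vert} and $D_1\le CD_3$, we conclude that the function
$g=|\nabla_2q|+\sup_z|LX|$, which does not depend on $z$, satisfies
\begin{equation}\label{g}
\|g\|^2\le C(D_2^2+D_1D_3).
\end{equation}

\smallskip\noindent\emph{Step 2: the vertical derivative.}
By H\"older's inequality, \eqref{lady} and \eqref{L2}, the multiplier $|X|^2X$
gives, for any $\varepsilon>0$,
\begin{align*}
\frac14\frac{d}{dt}\|X\|_{L^4}^4+\nu D_2^2
&\le\int_\Omega g|X|^3\le C\|g\|\,\big\||X|^2\big\|_*\|X\|_*
\le C\|g\|\,\|X\|_{L^4}D_2^{1/2}D_1^{1/2}\\
&\le\varepsilon(\|g\|^2+D_2^2)+C_\varepsilon D_1^2\|X\|_{L^4}^4 .
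\end{align*}
Using \eqref{g} and taking $\varepsilon$ small, we get
\begin{equation}\label{L4}
\frac{d}{dt}\|X\|_{L^4}^4+\nu D_2^2\le CD_1D_3+CD_1^2\|X\|_{L^4}^4 .
\end{equation}
Next, two integrations by parts give
\[
(w\,\partial_zX,\partial_{zz}X)=\frac12\int_\Omega(\nabla_2\cdot U)|\partial_zX|^2
=-\big((U\cdot\nabla_2)\partial_zX,\partial_zX\big),
\]
so that $|(B(X,X),\partial_{zz}X)|\le2D_2D_3$. The multiplier $-\partial_{zz}X$
thus yields
$\frac12\frac{d}{dt}\|\partial_zX\|^2+\nu D_3^2\le(2D_2+\|g\|)D_3$. By Young's
inequality and \eqref{g},
\begin{equation}\label{dz}
\frac{d}{dt}\|\partial_zX\|^2+\nu D_3^2\le C_1(D_2^2+D_1D_3).
\end{equation}
Let $E=1+\|\partial_zX\|^2+(C_1/\nu)\|X\|_{L^4}^4$. When we add $C_1/\nu$ times
\eqref{L4} to \eqref{dz}, the terms in $D_2^2$ cancel:
\[
E'+\nu D_3^2\le CD_1D_3+CD_1^2E\le\frac\nu2D_3^2+CD_1^2E .
\]
By Gronwall's lemma and \eqref{L2},
$\sup\|\partial_zX\|^2+\int_0^{T'}D_3^2\le C$.

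\smallskip\noindent\emph{Step 3: one horizontal derivative.}
By \eqref{vert}, \eqref{lady} and Step 2,
\[
\|B(X,X)\|\le C\|\partial_zX\|_*\|\nabla_2X\|_*\le C\big(D_3\|\nabla_2X\|D_4\big)^{1/2}.
\]
The multiplier $-\Delta_2X$ and Young's inequality then give
\[
\frac12\frac{d}{dt}\|\nabla_2X\|^2+\nu D_4^2\le C\|N(X)\|D_4
\le\frac\nu2D_4^2+CD_3^2\|\nabla_2X\|^2+CD_1^2 .
\]
Gronwall's lemma bounds $\int_0^{T'}D_4^2$. As
$\|\nabla X\|_1^2=D_1^2+D_4^2$, we obtain $\int_0^{T'}\|\nabla X\|_1^2\le C$.

\smallskip\noindent\emph{Step 4: all horizontal derivatives.}
Let $\rho=e+\|\nabla X\|_m^2$. Split the sum $[\nabla X]$ at $|k|=\rho$ and
apply Cauchy--Schwarz to both parts. Since $m\ge2$,
\[
[\nabla X]^2\le C\|\nabla X\|_1^2\sum_{|k|\le\rho}\langle k\rangle^{-2}
+C\|\nabla X\|_m^2\sum_{|k|>\rho}\langle k\rangle^{-4}
\le C\|\nabla X\|_1^2\log\rho+C .
\]
Proposition \ref{prop:N} gives $\|N(X)\|_m^2\le C(1+[\nabla X]^2)\rho$, so by
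\eqref{E1}
\[
\rho(t)\le\sigma(t):=\rho(0)+C\int_0^t\big(1+\|\nabla X\|_1^2\big)\,\rho\log\rho .
\]
Hence $(\log\log\sigma)'\le C(1+\|\nabla X\|_1^2)$. By Step 3, $\sigma\le C$,
and so $\rho\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PE}]
Take $M$ from Proposition \ref{prop:glob}. By Proposition \ref{prop:loc}(i), a
solution defined up to a time $T'<T$ can be continued for the fixed time
$\tau(M)$. It thus reaches $T$ in finitely many steps, with
$\|\nabla X\|_m\le M$ on $[0,T]$. Proposition \ref{prop:loc}(ii) gives
uniqueness, \eqref{bound} and \eqref{stab}.
\end{proof}

\section{Existence of a minimizer}\label{sec:ctrl}

\subsection{Continuity of the observation operator}

\begin{proposition}\label{prop:obs}
If $X_0,\tilde X_0\in\U$ and $\|\nabla X_0\|_m,\|\nabla\tilde X_0\|_m\le R$, then
\[
|\G(X_0)-\G(\tilde X_0)|\le C(R,t_1)\,\|X_0-\tilde X_0\|_m .
\]
\end{proposition}

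\begin{proof}
Subtract the equations \eqref{float} of the two trajectories. By Proposition
\ref{prop:lip} and \eqref{bound},
\[
|\xi'-\tilde\xi'|\le\sup_\Omega|\nabla_2U|\;|\xi-\tilde\xi|+\sup_\Omega|U-\tilde U|
\le C|\xi-\tilde\xi|+C\|\nabla(X-\tilde X)\|_m .
\]
Gronwall's lemma gives
$|\xi(t_1)-\tilde\xi(t_1)|\le C\int_0^{t_1}\|\nabla(X-\tilde X)\|_m\,dt$. We
conclude by Cauchy--Schwarz and \eqref{stab}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $(X_0^n)$ be a minimizing sequence with
$\J(X_0^n)\le\J(0)=\frac12|\xi_0-d|^2$. It lies in the ball
\begin{equation}\label{ball}
\|X_0\|_{\U}\le|\xi_0-d|/\sqrt\omega ,
\end{equation}
so a subsequence converges weakly in $\U$ to a point $X_0^*$ of this ball. Along
this subsequence, the compact embedding gives $\|X_0^n-X_0^*\|_m\to0$, and then
$\G(X_0^n)\to\G(X_0^*)$ by Proposition \ref{prop:obs}. The norm of $\U$ is
weakly lower semicontinuous, so
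\[
\J(X_0^*)\le\liminf_{n\to\infty}\J(X_0^n)=\inf_{\U}\J .
\]
Thus $X_0^*$ solves Problem \ref{pb}. \qed

\begin{remark}
Let $R$ bound $\|\nabla X_0\|_m$ on the ball \eqref{ball}. If $t_1\le\tau(R)$,
Proposition \ref{prop:loc} already provides \eqref{bound} and \eqref{stab} on
this ball, and controls outside it cost more than $\J(0)$. So subsection
\ref{sec:global} can be omitted when, as in the argument of \cite{Nodet}, the
observation time lies in the interval of local existence.
\end{remark}

\begin{remark}
The same proof applies to finitely many floats and observation times, and to a
regularization term $\frac\omega2\|X_0-X_b\|_{\U}^2$ with a background state
$X_b\in\U$.
\end{remark}

\end{document}
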